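# A Short Proof of Observational Equivalence for Simple Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A looping type class resolution can often be summarised by a finite corecursive proof term. Fu, Komendantskaya, Schrijvers and Pond proved that, for a *simple loop*, such a term exists and its evaluation builds the same contexts as resolution. We give a simpler, self-contained proof. The proof term, applied to its hypotheses, is itself a loop with the same context, so both sequences of contexts obey one recurrence.

As in the original proof, resolution is observed at the end of each iteration, after its side goals have been resolved. The wording of the original definition also admits intermediate states. We show that the equivalence is false if these are counted.

**Keywords:** Horn Clause Logic, Resolution, Corecursion, Type Classes, Loops in Rewriting.

## 1 Introduction

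Type class instances can be read as Horn clauses, and the dictionaries that a compiler builds for them [9] as proofs by resolution. For some datatypes the search for such a proof does not end. Take a nested datatype of perfect trees, a reduced form of the main example of [5]:

```haskell
data PTree a = Leaf a | Node (PTree (a, a))
```

The equality instances for these trees and for pairs form the program $\Phi_{PTree}$:

$$
\begin{aligned}
\kappa_T &: Eq\ x,\ Eq\ (PTree\ (x,x)) \Rightarrow Eq\ (PTree\ x)\\
\kappa_P &: Eq\ x,\ Eq\ y \Rightarrow Eq\ (x,y)
\end{aligned}
$$

Put $B = Eq\ (PTree\ x)$, $D = Eq\ x$ and $\sigma=[(x,x)/x]$. Resolution gives

$$B \to \kappa_T\ D\ (\sigma B), \qquad\qquad \sigma D\to \kappa_P\ D\ D .$$

The goals $B,\sigma B,\sigma^2B,\dots$ are all different, so cycle detection [6] does not apply. Fu, Komendantskaya, Schrijvers and Pond [5] instead prove the lemma $D\Rightarrow B$ coinductively, with evidence

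$$f=\mu\alpha.\lambda\alpha_1.\ \kappa_T\ \alpha_1\ (\alpha\ (\kappa_P\ \alpha_1\ \alpha_1)).$$

Their main theorem [5, Theorem 2] says that every simple loop has such evidence, and that running the evidence reproduces the resolution trace. Their proof computes the $(k+1)$-th iteration of resolution and of evaluation, for arbitrary $k$, and compares the results.

We compute only the first iteration. If $\theta$ replaces the atom $D$ by $\kappa_P\ D\ D$, then

$$B\to \kappa_T\ D\ (\sigma B), \qquad f\,D\leadsto^+\kappa_T\ D\ (\theta(f\,D)), \qquad \sigma D\to\theta D .$$

So $B$ and $f\,D$ loop through the same context, and resolving the side goals turns $\sigma$ into $\theta$. Making a proof of this raises two questions.

*1. Why is one iteration enough?* Every later iteration of a loop is an image of the first. On both sides, the contexts therefore satisfy $\mathcal K_{m+1}=\mathcal C[\theta\mathcal K_m]$, where $\mathcal C$ is the context of the loop. Section 3 states the theorem for all simple loops, and Appendix A gives the complete proof.

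*2. Which states of resolution are observed?* We observe the states that end an iteration and have their side goals resolved, as the example and the proof in [5] do. The definition printed there is worded more broadly. Section 4 shows that one direction of the theorem is false under that wording, and says what remains true.

Sections 5 and 6 compare the proof with earlier work and conclude.

## 2 Preliminaries: Resolution and Corecursive Evidence

We recall the definitions of [5]. None of its results is used.

Atoms $A,B,D$ are predicates applied to first-order terms, and $\underline A$ abbreviates a list of atoms. A *program* $\Phi$ is a set of universally quantified Horn formulas $\underline B\Rightarrow A$, labelled by distinct constants $\kappa$. Every variable of $\underline B$ must occur in $A$.

**Definition 1 (Mixed Terms and Contexts).**

$$q ::= A \mid \kappa\mid \alpha\mid q\ q'\mid \lambda\alpha.q\mid\mu\alpha.q \qquad\qquad \mathcal C,\mathcal K ::= \bullet\mid \mathcal C\ q\mid q\ \mathcal C$$

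*Evidence* $e$ is a mixed term without atoms. The hole of a context is never under a binder. We write $|\mathcal C|$ for the set of atoms in $\mathcal C$.

**Definition 2 (Small-Step Resolution).** For $(\kappa:B_1,\dots,B_k\Rightarrow A)\in\Phi$ and any substitution $\delta$,

$$\mathcal K[\delta A]\to\mathcal K[\kappa\ (\delta B_1)\cdots(\delta B_k)].$$

This relation is closed under contexts and substitutions. We write $\to^*$ for zero or more steps and $\to^+$ for one or more. A context is *normal* if all its atoms are irreducible.

**Definition 3 (Corecursive Resolution).** Let $\Psi$ range over sets of Horn formulas labelled by evidence.

$$
\frac{\Psi\vdash\delta B_1\Downarrow e_1\quad\cdots\quad\Psi\vdash\delta B_k\Downarrow e_k}{\Psi\vdash\delta A\Downarrow e\ e_1\cdots e_k}\ (\text{Res})\qquad\text{if }(e:B_1,\dots,B_k\Rightarrow A)\in\Psi
$$

$$
\frac{\Psi,(\underline\alpha:\gamma\underline A)\vdash\gamma B\Downarrow e}{\Psi\vdash\underline A\Rightarrow B\Downarrow\lambda\underline\alpha.e}\ (\text{Lam})
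\qquad
\frac{\Psi,(\alpha:\underline A\Rightarrow B)\vdash\underline A\Rightarrow B\Downarrow e\qquad \mathrm{HNF}(e)}{\Psi\vdash\underline A\Rightarrow B\Downarrow\mu\alpha.e}\ (\text{Mu})
$$

Here $\gamma$ replaces the variables of $\underline A\Rightarrow B$ by fresh constants. The guard $\mathrm{HNF}(e)$ holds when $e$ has the shape $\lambda\underline\alpha.\kappa\ \underline e$.

**Definition 4 (Evidence Reduction).** The following steps are allowed at outermost redexes.

$$\mathcal K[\mu\alpha.q]\leadsto_\mu\mathcal K[[\mu\alpha.q/\alpha]q]\qquad\qquad\mathcal K[(\lambda\alpha.q)\ q']\leadsto_\beta\mathcal K[[q'/\alpha]q]$$

## 3 Operational Semantics of Simple Loops

This section describes the two traces to be compared and states the theorem. We fix a program $\Phi$, whose clauses may overlap.

**Definition 5 (Simple Loop).** A *simple loop* is a reduction $B\to^+\mathcal C[\sigma B]$, with $\mathcal C$ normal and $|\mathcal C|=\{D_1,\dots,D_n\}$, together with *side reductions* $\sigma D_i\to^* d_i$ in which $d_i$ contains no atom other than $D_i$.

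In [5], $d_i$ is written $\mathcal C_i[D_i]$, where $\mathcal C_i$ is an atom-free context that may have several holes.

Running the loop $m$ times takes $B$ to the term $u_m$, where

$$u_0=B,\qquad u_{m+1}=\mathcal C[\sigma u_m].$$

Apart from the innermost $\sigma^mB$, each atom occurrence of $u_m$ arises as some $\sigma^kD_i$. We call it a *side goal of exponent $k$*. An instance of a side reduction resolves $\sigma^{k+1}D_i$ to $\sigma^kd_i$, whose atoms are side goals of exponent $k$. Side goals of exponent $0$ are irreducible.

**Definition 6 (Observational Point).** The $m$-th *observational point* $o_m$ is obtained from $u_m$ by resolving all side goals in this way down to exponent $0$. We put $\mathcal O(B)_\Phi=\{o_m\mid m\ge0\}$.

For $\Phi_{PTree}$ the first three observational points are

$$B,\qquad \kappa_T\ D\ (\sigma B),\qquad \kappa_T\ D\ (\kappa_T\ (\kappa_P\ D\ D)\ (\sigma^2B)).$$

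**Definition 7 (Corecursive Point).** A *corecursive point* of $q$ is a term $\mathcal K[(\mu\alpha.e)\ \underline q]$ reachable from $q$ by $\leadsto^*$. The set of these is $\mathcal S(q)$.

In the example, with $d=\kappa_P\ D\ D$, the first three corecursive points of $f\,D$ are

$$f\,D,\qquad \kappa_T\ D\ (f\,d),\qquad \kappa_T\ D\ (\kappa_T\ d\ (f\,(\kappa_P\ d\ d))).$$

For a general simple loop, let $\theta$ be the operation on mixed terms and contexts that simultaneously replaces each atom $D_i$ by $d_i$. Define

$$\mathcal K_0=\bullet,\qquad\mathcal K_{m+1}=\mathcal C[\theta\mathcal K_m].\tag{1}$$

All atoms of $\mathcal K_m$ are among $D_1,\dots,D_n$, so $\mathcal K_m$ is normal.

**Theorem 1 (Observational Equivalence [5]).** *Let $B\to^+\mathcal C[\sigma B]$ be a simple loop with $|\mathcal C|=\{D_1,\dots,D_n\}$, and let $\mathcal O(B)_\Phi$ be as in Definition 6. There is evidence $f=\mu\alpha.\lambda\alpha_1\dots\lambda\alpha_n.e$ such that:*

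1. *$\Phi\vdash D_1,\dots,D_n\Rightarrow B\Downarrow f$.*
2. *For every context $\mathcal K$, we have $\mathcal K[\delta B]\in\mathcal O(B)_\Phi$ for some $\delta$ iff $\mathcal K[f\ q_1\cdots q_n]\in\mathcal S(f\,\underline D)$ for some $q_1,\dots,q_n$.*

*More precisely, the $m$-th observational point is $\mathcal K_m[\sigma^mB]$ and the $m$-th corecursive point is $\mathcal K_m[\theta^m(f\,\underline D)]$.*

Since $\theta^mD_i=\mathcal C_i^m[D_i]$, the last sentence also gives the explicit correspondence in the appendix of [5]. The proof is in Appendix A.

## 4 Intermediate States of Resolution

This section explains the form of Definition 6. The proof of Theorem 1 does not depend on it.

Definition 16 of [5], read literally, admits every term $\mathcal K[\delta B]$ reachable from $B$. Call these *literal points*. The example that follows that definition marks only $o_0,o_1,o_2$, and the proof in [5] treats only the states $o_m$.

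Each $o_m$ is a literal point. So part 1 of Theorem 1 and the right-to-left half of part 2 hold under either reading. The left-to-right half fails for literal points, and no other choice of evidence restores the equivalence.

*Example 1 (an unresolved side goal).* For $\Phi_{PTree}$, the term $u_2$ is a literal point whose context contains $Eq\ (x,x)$. Evidence reduction creates no new atoms. Hence, for any evidence $f$, no reduct of $f\,(Eq\ x)$ has that context.

*Example 2 (an accidental instance).* Requiring normal contexts is not enough, even for a shortest loop of a one-clause program. Take $\kappa:P\ y\ z\ Z\Rightarrow P\ x\ y\ z$, with $Z$ a constant, and $B=P\ Z\ y\ Z$. The only trace is

$$B\to\kappa\,(P\ y\ Z\ Z)\to\kappa^2(P\ Z\ Z\ Z)\to\kappa^3(P\ Z\ Z\ Z)\to\cdots$$

Its first two steps form a simple loop with $n=0$. The contexts of the literal points are $\kappa^j\bullet$ for $j\ne1$.

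Suppose that some $f$ satisfies part 1 and the literal version of part 2. Evidence derivable here is built from variables, $\mu$ and the unary $\kappa$, so it reduces deterministically and never loses a leading $\kappa$. From $f\leadsto^*\kappa^2f$ and $f\leadsto^*\kappa^3f$ we get $\kappa^2f\leadsto^*\kappa^3f$, and so $f\leadsto^*\kappa f$. But $\kappa\,\bullet$ is not the context of a literal point, a contradiction.

When clauses do not overlap, as is usual for type classes, every intermediate state leads on to an observational point.

**Proposition 1.** *Consider a simple loop in a program where no atom matches two clause heads.*

1. *If $B\to^*q$, then $q\to^*o_m$ for some $m$.*
2. *Suppose also that the head constant of $\mathcal C$ occurs only once in $\mathcal C$. If $\mathcal K[\delta B]$ is a literal point and $\mathcal K$ is normal, then $\mathcal K$ is some $\mathcal K_j$.*

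Under the hypotheses of part 2, the literal equivalence therefore holds for all normal contexts. This covers $\Phi_{PTree}$ and the $HPTree$ example of [5]. The proof is in Appendix B.

## 5 Related Work

*The original proof.* The calculus, the theorem and the witness $f$ are due to Fu et al. [5]. Their appendix contains the only earlier proof that we know. For part 2, its induction step appends a last iteration. It needs the auxiliary fact $\sigma^kD_i\to^*\mathcal C_i^k[D_i]$, an evaluation of $f$ on the arguments $\mathcal C_i^k[D_i]$, and a comparison of the two results.

Our induction step prepends a first iteration. No closed form for the resolved side goals is needed, and $f$ is evaluated once, on $\underline D$. The single operation $\theta$ replaces the $n$ families of iterated contexts. The argument also shows that there are no further corecursive points, which [5] leaves implicit.

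*Partial derivations as proofs.* For part 1 we build the same derivation as [5], but directly, without the equivalence of big-step and small-step resolution invoked there. Reading an unfinished resolution as a proof from its remaining goals is standard; see Fu and Komendantskaya [4, Lemma 1].

*Loops and recursive equations.* Iterating the map $q\mapsto\mathcal C[\sigma q]$ is the *context-substitution* technique of Thiemann and Sternagel, presented in [8, Definition 4 and Lemma 5]. We apply it to evidence as well, with atoms in the role of variables. Identifying two behaviours because they solve the same guarded equation is familiar from Milner [7].

*Semantics of corecursive evidence.* Farka, Komendantskaya and Hammond [2] prove corecursive resolution sound for greatest Herbrand models. Basold, Komendantskaya and Li [1] prove soundness for coinductive uniform proofs. These results concern the validity of the proved formula. Fu [3, Theorem 25] recovers a rewrite sequence from given well-typed, hereditarily head normalising evidence, whereas Theorem 1 starts from a loop and constructs the evidence.

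## 6 Conclusion and Future Work

A simple loop and its evidence loop through the same context. Their equivalence at the ends of iterations comes down to the recurrence (1).

The proof uses only that the atoms of each $d_i$ lie among $D_1,\dots,D_n$. Theorem 1 therefore also holds under this weaker form of Definition 5. For instance, it applies to the one-step loop of $\kappa:Q\ x,\ Q\ y,\ P\ y\ x\Rightarrow P\ x\ y$, where $\sigma$ exchanges the two side goals.

**Future Work.** We have not treated loops with several iteration points, or side goals that start loops of their own. In the second case $\theta$ would have to insert $f$ and would create redexes, so a further argument is needed.

## References

1. H. Basold, E. Komendantskaya, Y. Li. Coinduction in uniform: foundations for corecursive proof search with Horn clauses. ESOP 2019. arXiv:1811.07644.
2. F. Farka, E. Komendantskaya, K. Hammond. Coinductive soundness of corecursive type class resolution. LOPSTR 2016. arXiv:1608.05233.
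3. P. Fu. Representing nonterminating rewriting with $\mathbf F_2^\mu$. 2017. arXiv:1706.00746.
4. P. Fu, E. Komendantskaya. Operational semantics of resolution and productivity in Horn clause logic. 2016. arXiv:1604.04114.
5. P. Fu, E. Komendantskaya, T. Schrijvers, A. Pond. Proof relevant corecursive resolution. FLOPS 2016. Extended version: arXiv:1511.09394.
6. R. Lämmel, S. Peyton Jones. Scrap your boilerplate with class: extensible generic functions. ICFP 2005.
7. R. Milner. *Communication and Concurrency*. Prentice Hall, 1989.
8. R. Thiemann, C. Sternagel, J. Giesl, P. Schneider-Kamp. Loops under strategies ... continued. 2010. arXiv:1012.5563.
9. P. Wadler, S. Blott. How to make ad-hoc polymorphism less ad hoc. POPL 1989.

## A Proof of Theorem 1

Let a hat denote the replacement of each $D_i$ by $\alpha_i$, and put

$$e=\hat{\mathcal C}[\alpha\ \hat d_1\cdots\hat d_n],\qquad f=\mu\alpha.\lambda\alpha_1\dots\lambda\alpha_n.e,\qquad t=f\,\underline D .$$

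**1.** Let $\Psi=\Phi,(\alpha:\underline D\Rightarrow B),(\underline\alpha:\gamma\underline D)$, with $\gamma$ as in Lam. A step $A\to\kappa\,A_1\cdots A_k$, instantiated by $\gamma$, is an instance of Res with conclusion $\gamma A$ and premises $\gamma A_j$. Stacking these instances turns a reduction $A\to^*q$ into a derivation of $\gamma A$ with one open premise for each atom occurrence of $q$. Its evidence is $q$ with those atoms replaced by the evidence for the premises. Hence, in turn,

$$
\begin{array}{ll}
\Psi\vdash\gamma D_i\Downarrow\alpha_i & \text{by Res with }\alpha_i,\\
\Psi\vdash\gamma\sigma D_i\Downarrow\hat d_i & \text{from }\sigma D_i\to^*d_i,\\
\Psi\vdash\gamma\sigma B\Downarrow\alpha\ \hat d_1\cdots\hat d_n\quad & \text{by Res with }\alpha\text{ and the substitution }\gamma\sigma,\\
\Psi\vdash\gamma B\Downarrow e & \text{from }B\to^+\mathcal C[\sigma B].
\end{array}
$$

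The loop has at least one step, so $e$ is headed by a constant. Lam and Mu now give $\Phi\vdash\underline D\Rightarrow B\Downarrow f$.

**2.** *Evidence.* One $\mu$-step and $n$ $\beta$-steps give

$$t\leadsto^+\mathcal C[f\ d_1\cdots d_n]=F(t),\qquad\text{where } F(q)=\mathcal C[\theta q].$$

Each of these steps is the only one possible. No term strictly between $t$ and $F(t)$ is a corecursive point, because there $\mu$ occurs only under a $\lambda$.

Neither $\mathcal C$ nor any $d_i$ contains a binder or an evidence variable, and the hole of $\mathcal C$ is in argument position. So $F$ neither creates nor destroys redexes, and it commutes with contracting them. The only trace from $t$ is therefore

$$t\leadsto^+F(t)\leadsto^+F^2(t)\leadsto^+\cdots,$$

in which each segment is the $F$-image of the one before. Its corecursive points are exactly the terms $F^m(t)$, and $F^m(t)=\mathcal K_m[\theta^mt]$ by (1).

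*Resolution.* We have $o_0=\mathcal K_0[B]$. Suppose that $o_m=\mathcal K_m[\sigma^mB]$. The side reductions that take $u_m$ to $o_m$, instantiated by $\sigma$, take $\sigma u_m$ to $\sigma o_m$. Every side goal of $\sigma o_m$ is some $\sigma D_i$ of exponent $1$, and resolves to $d_i=\theta D_i$. Thus

$$u_{m+1}=\mathcal C[\sigma u_m]\ \to^*\ \mathcal C[\sigma o_m]\ \to^*\ \mathcal C[(\theta\mathcal K_m)[\sigma^{m+1}B]]=\mathcal K_{m+1}[\sigma^{m+1}B].$$

All side goals now have exponent $0$, so this term is $o_{m+1}$.

*Comparison.* Every instance of $B$ is reducible and $\mathcal K_m$ is normal, so $\mathcal K[\delta B]=o_m$ forces $\mathcal K=\mathcal K_m$. The term $f$ occurs just once in $F^m(t)$, so $\mathcal K[f\,q_1\cdots q_n]=F^m(t)$ also forces $\mathcal K=\mathcal K_m$. Both sides of the equivalence therefore say that $\mathcal K\in\{\mathcal K_0,\mathcal K_1,\dots\}$. ∎

## B Proof of Proposition 1

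**1.** Clauses do not overlap and have no existential variables, so each atom admits at most one step. Steps at different occurrences commute. It follows, by induction on the length of $q\to^*r$, that if also $q\to q'$, then $q'$ reduces to $r$ or to a one-step reduct of $r$.

Running the loop on $\sigma^mB$ and resolving the new side goals gives $o_m\to^+o_{m+1}$. Since $\mathcal K_m$ is normal, the first step of this reduction is the only step from $o_m$. So $q\to^*o_m$ and $q\to q'$ together imply $q'\to^*o_{m+1}$. The claim follows by induction on the length of $B\to^*q$, starting from $B=o_0$.

**2.** By part 1, $\mathcal K[\delta B]\to^*\mathcal K_m[\sigma^mB]$ for some $m$. As $\mathcal K$ is normal, we have $\mathcal K_m[\sigma^mB]=\mathcal K[r]$ with $\delta B\to^*r$, and the reducible atom $\sigma^mB$ lies in $r$. If $r$ is that atom, then $\mathcal K=\mathcal K_m$.

Otherwise $r=\kappa\ r_1\cdots r_k$, where $\kappa$ labels the unique clause matching $B$ and $k$ is its number of premises. This $\kappa$ is the head constant of $\mathcal C$. The subterm $r$ lies on the path from the root to the hole of

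$$\mathcal K_m=\mathcal C[(\theta\mathcal C)[\cdots(\theta^{m-1}\mathcal C)\cdots]].$$

That path consists of $m$ copies of the path to the hole of $\mathcal C$. Since $\kappa$ occurs once in $\mathcal C$, the only full applications of $\kappa$ on the path are at the starts of these copies. Hence $\mathcal K=\mathcal K_j$ for some $j<m$. ∎
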